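# Byzantine Resilient Subspace Aggregation for Few-Shot Learning under Unknown Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $L$ federated nodes report $r$-dimensional estimates of a shared linear representation in $\mathbb R^n$, and that up to $f=\tau L$ of them are Byzantine, with $0<\tau\le0.4$. This work asks for one aggregate that is nearly as accurate as the good reports on every new task distribution. The feature covariance may be any $I\preceq\Sigma\preceq\chi I$ under which the good reports have error at most $0.01$. Such an aggregate may need more than $r$ dimensions. We show that the smallest dimension that guarantees, in the worst case, at most twice the good nodes' error is
$$r+\min\{rf,\ \tau n,\ r\tau^2\chi\},$$
up to a factor of order $\log(1/\tau)$ in each direction. A randomized polynomial-time algorithm attains the upper bound. The same method shows that every finite point set has affine flats, of every dimension, whose halfspace depth is within a logarithmic factor of the value conjectured by Bukh, Matoušek and Nivasch.

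## 1. Introduction

In linear representation learning, the regression vectors of many related tasks lie in a common $r$-dimensional subspace $\mathrm{span}(U^*)$ of $\mathbb R^n$. Once this subspace is known, a new task can be learned from order $r$ samples (Du, Hu, Kakade, Lee, & Lei, 2020). In recent work, Singh and Vaswani (2024a) studied this problem in a federated setting with Byzantine nodes. Their key tool, the Subspace Median, selects one of the reported subspaces. If the good reports are within Frobenius subspace distance $\delta$ of $U^*$, the selected one is within $23\delta$.

This distance measures prediction error only when the new task has isotropic features. But a representation is built before the new task is known, and the new features may have large variance along a few directions. The errors of good nodes have no reason to line up with these directions, whereas an attacker can make its error do so. Its report then looks as good as any other, and fails on the task that the attacker has in mind.

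We ask whether the center can match the good nodes' accuracy *for all feature covariances at once*. Few-shot learning does not need a representation with exactly $r$ columns. A wider one can be used, at the price of more samples from the new task. The question is therefore how wide the aggregate has to be.

### 1.1. Contributions

We determine this width up to logarithmic factors in $1/\tau$ (Theorem 3.7). The guarantee is the worst-case one of Definition 1.1, which assumes $\tau\le0.4$ and good-node error at most $0.01$.

For the upper bound, we introduce the *Widened Subspace Mean*. It outputs a weighted mean of the reports together with a few random directions. Its error is at most $1+\epsilon+18\delta$ times the good nodes' error $\delta$, simultaneously for all admissible covariances (Theorem 3.1). For fixed $\epsilon$, order $1+\tau n\log(1/\tau)$ extra directions suffice, however large $L$ and $\chi$ are. The lower bound applies to every subspace that the center could output (Theorem 3.4).

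The construction also gives a result on the depth of affine flats (Theorem 4.1). For flats of half the ambient dimension $p$, it gives constant depth. The earlier bounds that we know of give order $1/p$.

### 1.2. Related Work

Resilient subspace aggregation was studied by Charisopoulos and Damle (2022) and by Singh and Vaswani (2024a, 2024b). These guarantees are Euclidean, and converting them to a covariance with condition number $\chi$ costs a factor $\sqrt\chi$. Toso, Anderson, Pinot, and Gupta (2026) analyze Byzantine-robust training of nonlinear representations, with error measured on the training clients. For vectors, a point in the convex hull of the good inputs is accurate in every norm. Such a point can be guaranteed in $\mathbb R^p$ only if $\tau<1/(p+1)$ (Rado, 1946; Mendes, Herlihy, Vaidya, & Garg, 2015). Work on deep flats is discussed in Sec. 4.

Several of our ingredients are borrowed. The pilot estimate is the metric median of Nemirovski and Yudin (1983), which Charisopoulos and Damle also use for alignment. The observation that a contaminated mean is accurate outside a few directions appears, for Euclidean error, in (Lai, Rao, & Vempala, 2016; Diakonikolas, Kane, Kongsgaard, Li, & Tian, 2021). Our reweighting is a block, ridge version of the leverage capping of Cohen et al. (2015), and is related to the transform of Forster (2002). The use of restricted isometry to show that kernel vectors are spread out comes from compressive sensing (Candès & Tao, 2005). The greedy selection in our lower bound is in the spirit of Batson, Spielman, and Srivastava (2012).

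### 1.3. Problem Set up

The center receives $n\times r$ matrices $U_1,\dots,U_L$ with orthonormal columns. These reports can come from any procedure, for example from the mini-batches of Subspace Median of Means. At most $f=\tau L$ of them are Byzantine, where $f\ge1$ is an integer and $\tau\le0.4$.

We identify a subspace with a basis matrix $W$ and call its dimension its *width*. For an $n\times r$ matrix $U^*$ with orthonormal columns and $\Sigma\succ0$, define
$$SD_\Sigma(W,U^*):=\min_B\|\Sigma^{1/2}(U^*-WB)\|_F .$$
For $\Sigma=I$ this is the usual distance $SD_F$, which is a metric on $r$-dimensional subspaces. We normalize covariances so that $\Sigma\succeq I$.

**Definition 1.1.** Let $1\le\chi\le\infty$. Given the reports, a subspace $W$ is *$(K,\chi)$-resilient* if the following holds for every $U^*$, every $I\preceq\Sigma\preceq\chi I$, and every $J\subseteq[L]$ with $|J|\ge L-f$:
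$$\delta:=\max_{\ell\in J}SD_\Sigma(U_\ell,U^*)\le0.01\quad\Longrightarrow\quad SD_\Sigma(W,U^*)\le K\delta .$$

We call a triple $(U^*,\Sigma,J)$ as above *admissible* if $\delta\le0.01$. The output has to be accurate for every admissible explanation of the reports. This is the relevant requirement for deterministic rules, and for attackers who know the center's coins. A center that picks one node by a secret coin, after the Byzantine set is fixed, gets a good report with probability at least $1-\tau$. Our lower bound does not concern guarantees of that weaker kind.

We use $\|\cdot\|$ for the (induced) $\ell_2$ norm. The letters $c,C$ denote positive numerical constants that can change between uses. If $Y$ is a stack of row blocks $Y_\ell$, then $Y_T$ is the stack of the blocks with $\ell\in T$.

## 2. Few-Shot Learning under Covariate Shift

### 2.1. Error and Width

Let the new task be $y=x^\top U^*b+v$, where $x\sim N(0,\Sigma)$, the noise $v\sim N(0,\sigma_v^2)$ is independent of $x$, and the head $b$ is random with $\mathbb E\,bb^\top=I$. Fit a head on a representation $W$ of width $d$ by least squares, using $m\ge d+2$ fresh samples.

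Given $b$, the residual of the best predictor in $W$ is Gaussian and independent of $W^\top x$. The classical least squares formula (Breiman & Freedman, 1983) therefore applies. With $\rho=SD_\Sigma(W,U^*)$, the expected prediction error in excess of $\sigma_v^2$ is
$$\rho^2+(\rho^2+\sigma_v^2)\frac{d}{m-d-1}.\tag{1}$$
Thus $SD_\Sigma$ sets the error floor, and the width sets the number of samples that least squares needs.

### 2.2. Two Obvious Solutions

**Selecting one report.** Any rule of this type, including the Subspace Median, can lose a factor $\sqrt\chi$ to a single attacker. Take $r=1$, orthonormal vectors $e_0,\dots,e_L$, and $U^*=e_0$. Let node $\ell$ report the span of $e_0+\alpha e_\ell$, and suppose that report $j$ is selected. Declare node $j$ Byzantine and set $\Sigma=I+(\chi-1)e_je_j^\top$. The good reports have error $\alpha/\sqrt{1+\alpha^2}$, and the output has error $\sqrt\chi\,\alpha/\sqrt{1+\chi\alpha^2}$. The ratio tends to $\sqrt\chi$ as $\alpha\to0$.

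**Keeping $f+1$ reports.** Their joint span contains a good report, so it is $(1,\infty)$-resilient. Its width can be as large as $\min\{n,(f+1)r\}$. For any fixed $\tau$, this equals $n$ once there are enough nodes.

## 3. Resilient Aggregation for All Covariances

### 3.1. Widened Subspace Mean

The error of $W$ is witnessed by a direction orthogonal to $W$. Attackers can move the mean far along such a direction only if their reports dominate it. Algorithm 1 first down-weights reports of high leverage. It then adds random directions to $W$, so that no $f$ reports dominate any remaining direction that matters.

---

**Algorithm 1** Widened Subspace Mean

**Input:** $U_1,\dots,U_L$. **Parameters:** $f$, $\chi<\infty$, $\epsilon\in(0,1]$, an integer $k$.

1. **Pilot.** For each $\ell$, find the smallest $SD_F$-ball centered at $U_\ell$ that contains at least $L-f$ reports. Let the smallest of these balls have center $U_0$ and radius $R$. Let $\mathcal N$ index $L-f$ reports in it. If $R=0$, output $U_0$ and stop.
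2. **Align.** Set $Z_\ell=U_\ell U_\ell^\top U_0$ for $\ell\in\mathcal N$, and $Z_\ell=0$ otherwise.
3. **Set**
$$\eta=\frac{\epsilon}{200},\qquad \gamma=\frac{\eta^2R^2L}{\tau r\chi},\qquad D=\min\Big\{n,\ r+\frac{\tau r\chi}{\eta^2}\Big\},\qquad \lambda=\frac{20D}{L}.$$
4. **Reweight.** Start with all $w_\ell=1$. For the current weights, write
$$S=\sum_\ell w_\ell^2Z_\ell Z_\ell^\top,\qquad \mathrm{lev}_\ell=w_\ell^2\,\mathrm{tr}\big(Z_\ell^\top(S+\gamma I)^{-1}Z_\ell\big).$$
While some $\ell$ has $\mathrm{lev}_\ell>\lambda$, halve $w_\ell^2$ for one such $\ell$.
5. **Widen.** Draw fresh independent vectors $v_1,\dots,v_k\sim N\big(0,\,S(S+\gamma I)^{-1}S\big)$.
6. **Output** the span $W$ of $v_1,\dots,v_k$ and the columns of $\sum_\ell w_\ell Z_\ell$.

---

**Theorem 3.1 (Widened Subspace Mean).** *Fix any reports and any $\beta\in(0,1)$. If*
$$k\ge\frac{C}{\epsilon^2}\Big(\tau\log\frac1\tau\cdot\min\Big\{n,\ r+\frac{\tau r\chi}{\epsilon^2}\Big\}+\log\frac2\beta\Big),$$
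*then, with probability at least $1-\beta$, the output of Algorithm 1 satisfies*
$$SD_\Sigma(W,U^*)\le(1+\epsilon+18\delta)\,\delta$$
*simultaneously for all admissible $(U^*,\Sigma,J)$. Its width is at most $r+k$. The communication cost is $nr$ per node. The number of arithmetic operations is polynomial in $n$, $L$, $k$ and, when $R>0$, $\log(2+\chi/(\epsilon R))$.*

The proof uses two lemmas.

**Lemma 3.2 (Reweighting).** *Let $Z_1,\dots,Z_L$ be any $n\times r$ matrices and let $\gamma>0$. Suppose that $\mathrm{tr}\,S(S+\gamma I)^{-1}\le D$ for all weights in $[0,1]$, and let $\lambda=20D/L$. Then step 4 terminates, with every $\mathrm{lev}_\ell\le\lambda$ and with at least $0.9L$ weights equal to $1$.*

*Proof.* Since $\mathrm{lev}_\ell\le w_\ell^2\|Z_\ell\|_F^2/\gamma$, node $\ell$ is halved at most $1+\log_2(1+\|Z_\ell\|_F^2/(\gamma\lambda))$ times.

The matrix $S$ only decreases. Hence $\mathrm{lev}_\ell>\lambda/2$ just after node $\ell$ is halved, and halving other nodes cannot decrease it. At termination, $\sum_\ell\mathrm{lev}_\ell=\mathrm{tr}\,S(S+\gamma I)^{-1}\le D$. So at most $2D/\lambda=L/10$ weights were changed. ∎

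**Lemma 3.3 (Spreading).** *Let $0\preceq H\preceq I$ be an $Lr\times Lr$ matrix whose $r\times r$ diagonal blocks have trace at most $\lambda$. Let $\eta\in(0,1)$, and let $g_1,\dots,g_k\sim N(0,H)$ be independent, with*
$$k\ge C\eta^{-2}\big(f\lambda\log(1/\tau)+\log(2/\beta)\big).$$
*With probability at least $1-\beta$, the following holds. Let $Y$ be any matrix with $g_i^\top Y=0$ for all $i$. Let $T_0,T_1,\dots$ be disjoint sets of size at most $f$ that cover its nonzero row blocks. Then*
$$\|Y_{T_0}\|_F\le\|(I-H)Y\|_F+\eta\sum_{j\ge0}\|Y_{T_j}\|_F.\tag{2}$$

*Proof.* Let $g\sim N(0,H)$ have blocks $g_{(\ell)}$. Each $\|g_{(\ell)}\|^2/\lambda$ is a sum of squared standard Gaussians whose nonnegative coefficients total at most $1$. By convexity, $\mathbb E\exp(\|g_{(\ell)}\|^2/(4\lambda))\le\sqrt2$. For $|T|=2f$, convexity also gives
$$\exp\frac{\|g_T\|^2}{8f\lambda}\le\frac1{2f}\sum_{\ell=1}^L\exp\frac{\|g_{(\ell)}\|^2}{4\lambda}.$$
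Taking the maximum over $T$ and using Jensen's inequality,
$$\mathbb E\max_{|T|\le2f}\|g_T\|^2\le8f\lambda\log(1/\tau).\tag{3}$$

We use the matrix deviation inequality (Liaw, Mehrabian, Plan, & Vershynin, 2017; Vershynin, 2018, Sec. 9.1). If $G$ has $k$ rows and i.i.d. standard Gaussian entries, and $\mathcal T$ is a symmetric subset of the unit ball, then with probability at least $1-2e^{-u^2}$,
$$\sup_{v\in\mathcal T}\big|\|Gv\|-\sqrt k\|v\|\big|\le C\Big(\mathbb E\sup_{v\in\mathcal T}\langle\xi,v\rangle+u\Big),\qquad \xi\sim N(0,I).$$
Let $\mathcal T$ consist of the vectors $H^{1/2}z$, where $z$ is a unit vector supported on at most $2f$ blocks. The expected supremum is at most the square root of the right side of (3).

Put $\hat H=\frac1k\sum_ig_ig_i^\top$. With probability at least $1-\beta$, every such $z$ satisfies $|(z^\top\hat Hz)^{1/2}-(z^\top Hz)^{1/2}|\le\eta/3$, and so $|z^\top(H-\hat H)z|\le\eta$. Each submatrix $(H-\hat H)_{T_0,T_j}$ lies inside a principal submatrix on at most $2f$ blocks, so it has norm at most $\eta$.

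Finally, $\hat HY=0$ gives $Y=(I-H)Y+(H-\hat H)Y$. Restricting to the rows in $T_0$ gives (2). ∎

*Proof of Theorem 3.1.* If $R=0$, then at least $L-f>f$ reports equal $U_0$. One of them lies in $J$, and the claim follows. Assume $R>0$.

**The random event.** Let $P_0=U_0U_0^\top$. We have $\|(I-P_0)Z_\ell\|_F\le R$ for every $\ell$. So, for any weights in $[0,1]$, the eigenvalues of $S$ after the first $r$ sum to at most $\mathrm{tr}((I-P_0)S)\le LR^2$. Hence
$$\mathrm{tr}\,S(S+\gamma I)^{-1}\le\min\{n,\ r+LR^2/\gamma\}=D,$$
and Lemma 3.2 applies. Its proof also gives the operation count, since $\|Z_\ell\|_F^2\le r$.

With the final weights, put
$$\mathcal Z=[w_1Z_1,\dots,w_LZ_L],\qquad H=\mathcal Z^\top(S+\gamma I)^{-1}\mathcal Z .$$
Then $0\preceq H\preceq I$, and the diagonal blocks of $H$ have traces $\mathrm{lev}_\ell\le\lambda$. We may take $v_i=\mathcal Zg_i$ with $g_i\sim N(0,H)$. Since $f\lambda=20\tau D$, Lemma 3.3 applies. Assume its event, which does not involve $(U^*,\Sigma,J)$, and fix any admissible triple.

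**Alignment.** Since $\Sigma\succeq I$, every $\ell\in J$ has $SD_F(U_\ell,U^*)\le\delta$. Thus $R\le2\delta$. The set $\mathcal N$ meets $J$, so $SD_F(U_0,U^*)\le3\delta$. Rotating the basis $U^*$ does not change $SD_\Sigma$, and after the best rotation we have $\|U_0-U^*\|\le3\sqrt2\,\delta$.

For $\ell\in J\cap\mathcal N$, let $\tilde U_\ell=U^*+E_\ell$ be the approximation attaining $SD_\Sigma(U_\ell,U^*)$. Then $\|E_\ell\|\le\|\Sigma^{1/2}E_\ell\|_F\le\delta$. So $\sigma_{\min}(\tilde U_\ell)\ge1-\delta$, and $\tilde U_\ell$ spans $U_\ell$. Write $Z_\ell=\tilde U_\ell C_\ell$. Since $Z_\ell-\tilde U_\ell=U_\ell U_\ell^\top(U_0-\tilde U_\ell)$,
$$\|C_\ell-I\|\le\frac{(3\sqrt2+1)\delta}{1-\delta}\le6\delta.\tag{4}$$

**A witness for the error.** Let $\rho=SD_\Sigma(W,U^*)$ be attained at $B$, and assume $\rho>0$. Let $O$ be an orthonormal basis for the columns of $\Sigma^{1/2}(U^*-WB)$, and put $A=\Sigma^{1/2}O$. The normal equations give $O^\top\Sigma^{1/2}W=0$. Therefore
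$$W^\top A=0,\qquad\|U^{*\top}A\|_F=\rho,\qquad\|E_\ell^\top A\|_F\le\delta,\qquad\|A\|_F^2\le r\chi .$$
For $\ell\in J\cap\mathcal N$ we have $Z_\ell^\top A=C_\ell^\top(U^{*\top}A+E_\ell^\top A)$. By (4),
$$\|Z_\ell^\top A-U^{*\top}A\|_F\le\delta':=\delta+6\delta(\rho+\delta).\tag{5}$$

**The Byzantine contribution.** Let $Y=\mathcal Z^\top A$, with blocks $Y_\ell=w_\ell Z_\ell^\top A$. Since $W^\top A=0$, we have $\sum_\ell Y_\ell=0$ and $g_i^\top Y=0$ for all $i$. Also $(I-H)Y=\gamma\mathcal Z^\top(S+\gamma I)^{-1}A$. Since $\gamma^2S(S+\gamma I)^{-2}\preceq\gamma I$,
$$\|(I-H)Y\|_F\le\sqrt{\gamma r\chi}=\eta RL/\sqrt f .$$

Take $T_0=\mathcal N\setminus J$. Split $J\cap\mathcal N$ into at most $\lceil(L-f)/f\rceil\le L/f$ sets $T_1,T_2,\dots$ of size at most $f$. By (5) and $w_\ell\le1$, each of these has $\|Y_{T_j}\|_F\le\sqrt f(\rho+\delta')$. Inequality (2) and $\eta\le1/2$ now give
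$$\sum_{\ell\in T_0}\|Y_\ell\|_F\le\sqrt f\,\|Y_{T_0}\|_F\le2\eta L(2\delta+\rho+\delta').\tag{6}$$

**Conclusion.** Let $\omega=\sum_{\ell\in J\cap\mathcal N}w_\ell$. By Lemma 3.2, $\omega\ge L-2f-L/10\ge L/10$. From $\sum_\ell Y_\ell=0$,
$$\omega\,U^{*\top}A=\sum_{\ell\in J\cap\mathcal N}w_\ell\,(U^{*\top}A-Z_\ell^\top A)-\sum_{\ell\in T_0}Y_\ell .$$
Using (5), (6) and $20\eta=\epsilon/10$,
$$\rho\le\delta'+\tfrac{\epsilon}{10}(2\delta+\rho+\delta').\tag{7}$$
Since $\delta\le0.01$, we have $\delta'\le1.06\delta+0.06\rho$. With $\epsilon\le1$, (7) then gives $\rho\le2\delta$. Hence $\delta'\le\delta+18\delta^2\le2\delta$. Substituting these bounds in (7) gives $\rho\le(1+\epsilon+18\delta)\delta$. ∎

### 3.2. A Lower Bound on the Width

**Theorem 3.4 (Lower bound).** *For every $K\ge1$ and finite $\chi\ge1$, there are reports for which every $(K,\chi)$-resilient subspace has width at least*
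$$\frac{c\,\max\{1,\ r/K^2\}}{\log(K/\tau)}\cdot\min\Big\{f,\ \frac{\tau n}{r},\ \frac{\tau^2\chi}{K^2}\Big\}.$$

We will split the nodes into $h$ classes with mutually orthogonal errors. For any narrow output, the next lemma finds directions that the output misses and on which all but a few classes nearly agree. The covariance will amplify these directions.

**Lemma 3.5 (Missed directions).** *Let $1\le t\le h$ be integers, let $0<s\le r$, and put $\mu=st^2/(8h^2r)$. Let $\mathcal W\subseteq\mathbb R^{hr}$ be a subspace of dimension*
$$d\le\frac{t(\lfloor s\rfloor+1)}{\log_2(1+1/\mu)}.\tag{8}$$
*Then there are a set $T\subseteq[h]$ with $|T|\le3t$ and an $hr\times r$ matrix $Y$, with columns orthogonal to $\mathcal W$, whose $r\times r$ blocks satisfy*
$$\|Y_i-I\|_F\le2\sqrt s\quad(i\notin T),\qquad\|Y\|_F^2\le25h^2r/t .$$

*Proof.* If $d=0$, take all $Y_i=I$. Otherwise, let $W_1,\dots,W_h$ be the $r\times d$ blocks of an orthonormal basis of $\mathcal W$, so that $\sum_iW_i^\top W_i=I$. We choose $T$ in three parts.

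**First part.** Start with $T_1=\emptyset$ and write $M=\mu I+\sum_{i\in T_1}W_i^\top W_i$. While $W_iM^{-1}W_i^\top$ has more than $s$ eigenvalues above $1$ for some $i\notin T_1$, add that $i$ to $T_1$. Each addition multiplies $\det M$ by
$$\det(I+W_iM^{-1}W_i^\top)\ge2^{\lfloor s\rfloor+1}.$$
The determinant starts at $\mu^d$ and never exceeds $(1+\mu)^d$. By (8), $|T_1|\le t$.

Fix the final $M$. For $i\notin T_1$, let $Q_i$ project onto the eigenvectors of $W_iM^{-1}W_i^\top$ with eigenvalue at most $1$, and put $B_i=Q_iW_i$. Then
$$\|I-Q_i\|_F^2\le s,\qquad B_iM^{-1}B_i^\top\preceq I .$$
Let $V=\sum_{i\notin T_1}B_i^\top$.

**Second part.** For a set $T_2$ disjoint from $T_1$, write
$$N=M+\sum_{i\in T_2}B_i^\top B_i,\qquad\Xi=N^{-1}V,\qquad\varphi=\mathrm{tr}(V^\top N^{-1}V).$$
Since $\varphi=\mathrm{tr}(V^\top\Xi)=\mathrm{tr}(\Xi^\top N\Xi)$,
$$\varphi=\sum_{i\notin T_1}\mathrm{tr}(B_i\Xi)=\mu\|\Xi\|_F^2+\sum_{i\in T_1}\|W_i\Xi\|_F^2+\sum_{i\in T_2}\|B_i\Xi\|_F^2.\tag{9}$$

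Start with $T_2=\emptyset$. Suppose that $|T_2|<t$ and $\varphi>8h^2r/t$. By Cauchy–Schwarz and (9),
$$\sum_{i\in T_2}\mathrm{tr}(B_i\Xi)\le\sqrt{t\,r\,\varphi}\le\varphi/2 .$$
Hence some $i\notin T_1\cup T_2$ has $\mathrm{tr}(B_i\Xi)\ge\varphi/(2h)$, and so $\|B_i\Xi\|_F^2\ge\varphi^2/(4h^2r)$. Add this $i$ to $T_2$. By the Woodbury identity and $N\succeq M$, the value $\varphi$ decreases by
$$\mathrm{tr}\big(\Xi^\top B_i^\top(I+B_iN^{-1}B_i^\top)^{-1}B_i\Xi\big)\ge\tfrac12\|B_i\Xi\|_F^2\ge\frac{\varphi^2}{8h^2r}.$$
So $1/\varphi$ increases by at least $1/(8h^2r)$. After at most $t$ additions, $\varphi\le8h^2r/t$.

**Third part.** With the final $\Xi$, define
$$Y_i=-\mu W_i\Xi+\begin{cases}-W_i\Xi,&i\in T_1,\\ Q_i-B_i\Xi,&i\in T_2,\\ Q_i,&\text{otherwise.}\end{cases}$$
Then $\sum_iW_i^\top Y_i=V-N\Xi=0$, which is the required orthogonality.

By (9), $\sum_i\|\mu W_i\Xi\|_F^2=\mu^2\|\Xi\|_F^2\le\mu\varphi\le st$. So the set $T_3=\{i:\|\mu W_i\Xi\|_F^2>s\}$ has at most $t$ elements. Outside $T=T_1\cup T_2\cup T_3$ we have $\|Y_i-I\|_F\le2\sqrt s$. Finally, by (9) again,
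$$\|Y\|_F\le\sqrt{hr}+\sqrt\varphi+\sqrt{st}\le5h\sqrt{r/t}.\qquad∎$$

*Proof of Theorem 3.4.* Let $m_0$ be the minimum in the statement. If all reports are equal, a resilient subspace must contain them, so its width is at least $r$. This settles the case $m_0<10^5$, for small enough $c$.

Otherwise put $t=\lfloor10^{-5}m_0\rfloor\ge1$ and $h=\lceil6t/\tau\rceil$. Then
$$3t<h\le L,\qquad h+1\le7t/\tau,\qquad(h+1)r\le n .$$

**The reports.** Split the nodes into $h$ nonempty classes of size at most $\lceil L/h\rceil\le f/(3t)$. Choose mutually orthogonal $n\times r$ matrices $F_0,\dots,F_h$ with orthonormal columns, and put $F=[F_1,\dots,F_h]$. Let $\alpha=1/(200\sqrt r)$ and $\alpha'=\alpha/\sqrt{1+\alpha^2}$. The nodes of class $i$ report
$$U^{(i)}=(F_0+\alpha F_i)/\sqrt{1+\alpha^2}.$$

**The covariance.** Put $s=r/(128K^2)$, and let $W$ be any subspace whose width satisfies (8). Apply Lemma 3.5 to the span of $F^\top W$, obtaining $T$ and $Y$.

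Fewer than $r/2$ squared singular values of $Y$ exceed $50h^2/t$. So there is a matrix $O$ with $r$ rows and at least $r/2$ orthonormal columns such that $\|YO\|^2\le50h^2/t$. Set
$$A=4K\,FYO,\qquad\Sigma=I+AA^\top .$$
Then $W^\top A=0$ and $\|A\|^2\le39200K^2t/\tau^2\le0.4\chi$. Since $\chi\ge m_0\ge10^5$, we get $I\preceq\Sigma\preceq\chi I$.

**The errors.** Let $J$ consist of the nodes in classes outside $T$, so that $|J|\ge L-f$. Fix $j\notin T$ and take $U^*=U^{(j)}$. For $i\notin T$,
$$SD_\Sigma(U^{(i)},U^*)^2\le\alpha'^2\big(\|F_i-F_j\|_F^2+16K^2\|(Y_i-Y_j)O\|_F^2\big)\le\alpha'^2(2r+256K^2s)=4r\alpha'^2 .$$
Thus $\delta\le2\alpha'\sqrt r\le0.01$, and the triple is admissible. On the other hand, $A^\top W=0$ gives
$$SD_\Sigma(W,U^*)\ge\|A^\top U^*\|_F=4K\alpha'\|Y_jO\|_F\ge4K\alpha'\big(\sqrt{r/2}-2\sqrt s\big)>2K\alpha'\sqrt r .$$

So $W$ is not $(K,\chi)$-resilient, and every resilient subspace violates (8). The theorem follows because $t\ge cm_0$, $\lfloor s\rfloor+1\ge\max\{1,s\}$, and $1/\mu\le CK^2/\tau^2$. ∎

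**Remark 3.6.** For $\chi=\infty$, the lower bound holds without the logarithm. In this case no bound on $\|Y\|_F$ is needed, and (8) can be replaced by $d\le t(\lfloor s\rfloor+1)$.

To see this, start with $T=\emptyset$ and write $\mathcal K=\bigcap_{i\in T}\ker W_i\subseteq\mathbb R^d$. While some $W_i$ has rank more than $s$ on $\mathcal K$, add $i$ to $T$. Each addition lowers $\dim\mathcal K$ by at least $\lfloor s\rfloor+1$, so $|T|\le t$. For $i\notin T$, let $Y_i$ project onto $(W_i\mathcal K)^\perp$, so that $\|Y_i-I\|_F\le\sqrt s$. The columns of $\sum_{i\notin T}W_i^\top Y_i$ are orthogonal to $\mathcal K$, so suitable blocks $Y_i$, $i\in T$, cancel them. The rest of the proof is unchanged, with $O=I$.

### 3.3. The Optimal Width

Let $d^*$ be the least integer such that every list of $L$ reports has a $(2,\chi)$-resilient subspace of width at most $d^*$.

**Theorem 3.7 (Optimal width).** *Let $0<\tau\le0.4$ and $1\le\chi\le\infty$, and put $\Delta=\min\{rf,\ \tau n,\ r\tau^2\chi\}$. Then*
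$$c\Big(r+\frac{\Delta}{\log(1/\tau)}\Big)\le d^*\le C\big(r+\Delta\log(1/\tau)\big).$$

*Proof.* Equal reports give $d^*\ge r$. The rest of the lower bound is Theorem 3.4 and Remark 3.6 with $K=2$.

For the upper bound, keeping $f+1$ reports gives $d^*\le r+rf$. For finite $\chi$, Theorem 3.1 with $\epsilon=\beta=1/2$ gives a $(2,\chi)$-resilient subspace of width at most
$$r+C+C\tau\log(1/\tau)\min\{n,\ r+\tau r\chi\}.$$
Since $\tau\log(1/\tau)\le1$, the smaller of these two bounds has the claimed order.

For $\chi=\infty$, use the bound $r+C+C\tau n\log(1/\tau)$, which holds for each of $\chi=1,2,\dots$. Enlarge the resulting subspaces to a common dimension and pass to a convergent subsequence. For fixed $\Sigma$ and $U^*$, the error $SD_\Sigma(W,U^*)$ is continuous in $W$. So the limit is $(2,\infty)$-resilient. ∎

By (1), a $(2,\chi)$-resilient subspace of width $d$ and $m\ge2d+2$ fresh samples give expected excess risk at most
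$$8\delta^2+2\sigma_v^2d/m$$
for every admissible triple. Theorem 3.7 shows that width of order $r$ suffices when $\tau^2\chi\log(1/\tau)\le1$. It also shows that, for fixed $\tau$, width proportional to $n$ is unavoidable once $L$ and $\chi$ both exceed $n/r$. Table 1 summarizes the comparison.

| Method | Width | Error factor $K$ |
|---|---|---|
| Subspace Median | $r$ | order $\sqrt\chi$ in the worst case |
| Span of $f+1$ reports | at most $(f+1)r$ | $1$ |
| Widened Subspace Mean (proposed) | order $r+\min\{\tau n,\,r\tau^2\chi\}\log(1/\tau)$ | $2$ |
| Any method, worst-case reports | at least order $r+\Delta/\log(1/\tau)$ | $2$ |

**Table 1.** Aggregation under unknown covariate shift, in the sense of Definition 1.1.

## 4. Deep Flats

The widening idea also applies to plain point sets. The *depth* of an affine flat, relative to $L$ points in $\mathbb R^p$, is the smallest fraction of the points contained in a closed halfspace that contains the flat. By separation, a flat of depth above $f/L$ meets the convex hull of the good points, whichever $f$ points are Byzantine.

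**Theorem 4.1 (Deep flats).** *For any points $x_1,\dots,x_L\in\mathbb R^p$ and any integer $0\le k<p$, there is a $k$-dimensional affine flat of depth at least*
$$\tau_k:=\frac{c\,u}{\log(e/u)},\qquad\text{where }u=\frac{k+1}{p+1}.$$

*Proof.* Put $n=p+1$. Enlarging a flat cannot reduce its depth. Some point has depth at least $1/n$ (Rado, 1946), which settles the case of $k$ below any fixed constant once $c$ is small. Let $f=\lfloor\tau_kL\rfloor$. If $f=0$, any flat through $x_1$ works.

Otherwise put $\tau=f/L\le\tau_k$. For $c\le1/e$,
$$n\tau\log(1/\tau)\le n\tau_k\log(1/\tau_k)\le c\,\big(2+\log(1/c)\big)(k+1).$$
So we may assume that $k$ satisfies the condition of Lemma 3.3 with $\lambda=20n/L$, $\eta=1/4$ and $\beta=1/2$.

Apply Lemma 3.2 to the vectors $z_\ell=(1,x_\ell)$ with $D=n$. It gives $w_\ell^2z_\ell z_\ell^\top\preceq\lambda(S+\gamma I)$. Let $\gamma\to0$ along a sequence for which the weights converge. The limiting weights satisfy $w_\ell^2z_\ell z_\ell^\top\preceq\lambda S$, and at least $0.9L$ of them equal $1$.

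Put $\mathcal Z=[w_1z_1,\dots,w_Lz_L]$. Then $H=\mathcal Z^\top S^\dagger\mathcal Z$ projects onto the range of $\mathcal Z^\top$, and its diagonal entries are at most $\lambda$. Choose $g_1,\dots,g_k$ for which (2) holds. Let $W$ be the span of $\sum_\ell w_\ell z_\ell$ and the vectors $\mathcal Zg_i$. The first of these has positive first coordinate. So $\mathcal F=\{x:(1,x)\in W\}$ is a nonempty flat of dimension at most $k$, and the vectors $(1,x)$ with $x\in\mathcal F$ span $W$.

Suppose that a closed halfspace contains $\mathcal F$ and at most $f$ of the points. Its defining affine function is constant on $\mathcal F$. After shrinking the halfspace, we can therefore write it as $\{x:a^\top(1,x)\le0\}$ with $a\perp W$.

Let $y=\mathcal Z^\top a$. At most $f$ entries of $y$ are negative. Some entry is positive because $0.9L>f$, and the entries sum to zero. So the negative entries carry exactly half of $\|y\|_1>0$.

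Now sort the entries of $y$ by decreasing magnitude into consecutive sets $T_0,T_1,\dots$ of size $f$, with the last possibly smaller. For $j\ge1$ we have $\|y_{T_j}\|\le\|y_{T_{j-1}}\|_1/\sqrt f$. Since $Hy=y$ and $g_i^\top y=0$, inequality (2) gives
$$\|y_{T_0}\|\le\tfrac14\big(\|y_{T_0}\|+\|y\|_1/\sqrt f\big).$$
Hence $\|y_{T_0}\|_1\le\sqrt f\|y_{T_0}\|\le\|y\|_1/3$. So no $f$ entries can carry half of $\|y\|_1$, a contradiction. The depth of $\mathcal F$ is therefore at least $(f+1)/L>\tau_k$. ∎

**Comparison with earlier bounds.** Bukh, Matoušek, and Nivasch (2010) conjectured that depth $(k+1)/(p+k+1)$ is always attainable, up to lower-order terms in $L$. Rado's theorem gives $1/(p-k+1)$. Magazinov and Pór (2018) improved this by an additive term of order $(p-k+1)^{-3}$. Results of Klartag (2010) give depth near $1/2$ when $p-k$ is fixed and $p$ is large.

Theorem 4.1 does not prove the conjecture. It comes within a factor of order $\log(e/u)$, which is a constant when $k$ is proportional to $p$.

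No general bound can exceed $u$. For the $p+1$ vertices of a simplex, the affine functions vanishing on a $k$-flat form a space of dimension $p-k$. One of them therefore equals $1$ at some $p-k$ vertices, and it is nonpositive on at most $k+1$ vertices.

## 5. Conclusions and Future Work

A resilient estimate of a subspace need not be a resilient representation for a new task. We showed that widening the estimate repairs this when the good nodes' error is small. We also determined the worst-case width needed, up to factors of $\log(1/\tau)$.

Three questions remain. The first is whether the logarithms in Theorems 3.7 and 4.1 can be removed. The second is whether a deterministic polynomial-time rule attains the same width. The third concerns the error measure: $SD_\Sigma$ averages over the new task's head, and we do not know the width needed to match the good nodes on each head separately.
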